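\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

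\begin{document}

\title{Density of Non-Randomized Solutions to the Skorokhod Embedding Problem with Full Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time changes of a Brownian motion that embed a prescribed law $\nu_a$ at every date $a\geq0$. We prove that the time changes consisting of stopping times of the Brownian filtration form a dense $G_\delta$ subset of the randomized ones. This holds for every right-continuous family of marginals and every initial law with finite first moments. Hence the Monge and Kantorovich forms of the optimal embedding problem have the same value for lower semicontinuous rewards. The case of one marginal and a deterministic starting point is a theorem of Beiglb\"ock, Nutz and Stebegg. One may ask that the approximation also keep the joint law of the embedded martingale on a set $C$ of dates. We show that this is possible for all embeddings if and only if $C$ is well-ordered. Continuity of paths can be kept as well. In particular, every continuous martingale is a limit in law of pure martingales with exactly the same one-dimensional marginals.
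\end{abstract}

\section{Introduction}\label{se:intro}

A Skorokhod embedding of a law $\nu$ is a stopping time $\tau$ of a Brownian motion~$B$ such that $B_\tau\sim\nu$ and $B_{\cdot\wedge\tau}$ is uniformly integrable. One may require that $\tau$ use only the path of $B$, or allow additional randomness. In the transport picture of~\cite{BCH17}, these are the Monge and the Kantorovich solutions. The second class is compact and convex, and the general theory of optimal embeddings is built on it. Beiglb\"ock, Nutz and Stebegg \cite[Theorems~2.3 and~3.1]{BNS} justified this relaxation for $B_0=0$: the first class is weakly dense in the second, and both give the same value to rewards that are lower semicontinuous in time. Density without a constraint on $B_\tau$ is treated in~\cite{BL}, and a counterpart for martingale couplings in~\cite{NWZ}.

The problem with full marginals asks for an increasing family $(T_a)_{a\geq0}$ of such stopping times with $B_{T_a}\sim\nu_a$ for all $a$. Here $(\nu_a)$ is a peacock, that is, a family increasing in convex order. In finance it encodes the call prices for all strikes and maturities. Randomized solutions exist by the theorems of Kellerer~\cite{Kellerer} and Monroe~\cite{Monroe}. K\"allblad, Tan and Touzi~\cite{KTT} proved existence of optimizers and duality in this class, and the Root solution of Richard, Tan and Touzi~\cite{RTT} is obtained in it as a weak limit. Non-randomized solutions have been constructed for finitely many marginals \cite{BCH20,COT} and for special peacocks, such as those of Madan and Yor~\cite{MY}. The related question of embedding L\'evy processes without extra randomness is taken up in~\cite{Levy}. We know of no density result in the literature for infinitely many marginals.

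We prove that the density theorem of~\cite{BNS} holds for every right-continuous peacock and every initial law, and that the non-randomized embeddings are even generic (Theorem~\ref{th:dense}). Equality of the two values follows (Theorem~\ref{th:value}). We also determine on which sets $C$ of dates the joint law of the martingale $X_a=B_{T_a}$ can be held fixed, in addition to all its marginals. This is always possible if $C$ is well-ordered. For every other $C$, such a constraint can exclude all non-randomized embeddings (Proposition~\ref{pr:sharp}). The duality theory of~\cite{BNS} is not addressed here.

The theorem remains true within the class of continuous time changes, where non-randomized embeddings correspond to the pure martingales of Dubins and Schwarz~\cite{DS}. Thus every continuous martingale is a limit of martingales with the same marginals and the predictable representation property (Corollary~\ref{co:pure}). In financial terms, complete models are dense among the continuous models calibrated to a given call surface. For comparison, Kellerer~\cite{Kellerer} and Lowther~\cite{LowtherFit} fit the marginals by a Markov martingale, while Kramkov and Pulido~\cite{KP} obtain density of the representation property by changes of measure, which do not keep the marginals.

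The method of~\cite{BNS} is to postpone all stopping for a short while and to use the initial piece of the path as a random number generator. With a continuum of marginals there is no such waiting period, because the constraints accumulate at the start. We keep the idea of the generator, but allow external randomness up to a very small date and show that its effect can be forgotten. The tool is a stopping rule which is monotone in its starting time (Proposition~\ref{pr:monotone}). Whatever happened initially, the outcome of the rule lies between its outcomes for two nearby deterministic starting times, and those are close to each other. This gives embeddings which satisfy all constraints exactly and are nearly functions of $B$. Baire's theorem removes the remaining randomness.

Several other ingredients are borrowed. The monotone rule is a limit, in the sense of Baxter and Chacon~\cite{BC}, of the stopping times of Chacon and Walsh~\cite{CW}. It is regularized by essential limits as in~\cite{Walsh}, and the sandwich argument resembles monotone coupling from the past~\cite{PW}. Lipschitz kernels go back to Kellerer; see also~\cite{BHS}. Total positivity goes back to~\cite{KM}, and its use to exclude jumps in a limit follows Lowther~\cite{LowtherLim}. That Monge couplings form a $G_\delta$ set is well known; see, e.g.,~\cite{BPS}.

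Section~\ref{se:primal} sets up the problem and states the consequences of the density theorem. Section~\ref{se:approx} states that theorem and proves it for $B_0=0$, except for two lemmas on continuity of paths which are proved in Section~\ref{se:cont}. Section~\ref{se:counter} shows that the condition on $C$ is sharp. Appendix~\ref{se:initial} treats general initial laws.

\section{The Primal Problem}\label{se:primal}

Let $\Omega=C(\R_+)$ with the locally uniform topology, and let $S_t\omega=\omega_{t+\cdot}$ be the shift, without recentering. We write $\W_\mu$ for the Wiener measure with initial law $\mu$, $\W_0=\W_{\delta_0}$, and $\lambda$ for the Lebesgue measure on $(0,1)$. For probability measures, $\cW_1$ is the Wasserstein distance and $\|p-p'\|=\sup_A|p(A)-p'(A)|$. A \emph{peacock} is a weakly right-continuous family $\nu=(\nu_a)_{a\geq0}$ of laws on $\R$ with finite first moments which increases in the convex order $\leq_c$. It is then right-continuous for $\cW_1$ as well. We call $a$ a \emph{date}, to distinguish it from the time~$t$ of the Brownian motion. Let $\V$ be the set of nondecreasing right-continuous functions $\R_+\to\R_+$.

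\begin{definition}\label{de:embedding}
An \emph{embedding} is the law $\xi$ of a pair $(B,T)$ with the following properties, relative to some filtration $(\cG_t)$ satisfying the usual conditions: $B$ is a $(\cG_t)$-Brownian motion with $E|B_0|<\infty$, the paths of $T$ lie in $\V$, and each $T_a$ is a stopping time such that $B_{\cdot\wedge T_a}$ is uniformly integrable. We use the same word for the pair itself, and we always write
\[
X_a=B_{T_a}.
\]
The embedding is \emph{non-randomized} if every $T_a$ is a stopping time of the augmented filtration $(\cF_t)$ of $B$. It is \emph{continuous} if a.s.\ $T_0=0$ and $a\mapsto T_a$ is continuous.

We denote by $\cR(\mu,\nu)$ the set of embeddings with $B_0\sim\mu$ and $X_a\sim\nu_a$ for all $a$, and by $\cT(\mu,\nu)$ the subset of non-randomized ones. Their continuous elements form the sets $\cR^c(\mu,\nu)$ and $\cT^c(\mu,\nu)$.
\end{definition}

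The set $\cR(\mu,\nu)$ is nonempty if and only if $\nu$ is a peacock and $\mu\leq_c\nu_0$. Necessity follows from optional sampling; for sufficiency see \cite{Kellerer,Monroe} or Remark~\ref{rk:existence}. We assume these conditions throughout.

Fix a countable set $D$ with $\Q_+\subseteq D\subseteq\R_+$. Restriction to $D$ identifies $\V$ with a $G_\delta$ subset of $\R_+^D$, so $\V$ is Polish for pointwise convergence on $D$. Embeddings carry the weak topology of measures on $\Omega\times\V$. On $\cR(\mu,\nu)$ this topology does not depend on $D$ (Lemma~\ref{le:compact}). It is therefore the topology of convergence in law of all the vectors $(B,T_{a_1},\dots,T_{a_k})$.

\begin{theorem}\label{th:value}
Let $G:\Omega\times\V\to[0,\infty]$ be Borel, with $G(\omega,\cdot)$ lower semicontinuous for each $\omega$. Then
\[
\sup_{\xi\in\cT(\mu,\nu)}\xi(G)=\sup_{\xi\in\cR(\mu,\nu)}\xi(G)
\qquad\text{and}\qquad
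\sup_{\xi\in\cT^c(\mu,\nu)}\xi(G)=\sup_{\xi\in\cR^c(\mu,\nu)}\xi(G).
\]
\end{theorem}

If $\mu=\delta_0$ and $\nu_a$ does not depend on $a$, then $T$ is a single stopping time and the first identity is \cite[Theorem~2.3]{BNS}. Semicontinuity cannot be dropped even there \cite[Example~2.4]{BNS}.

We call a martingale \emph{pure} if it is the process $X$ of a continuous non-randomized embedding.

\begin{corollary}\label{co:pure}
Let $(Y_a)_{a\geq0}$ be a continuous martingale. There are pure martingales $X^n$ such that $X^n_a\sim Y_a$ for all $a$ and $n$, and $X^n\to Y$ in law on $C(\R_+)$. Each $X^n$ has the predictable representation property in its own filtration.
\end{corollary}

Both statements are deduced from Theorem~\ref{th:dense} below.

\section{Approximation of Randomized Time Changes with Fixed Marginals}\label{se:approx}

The approximation will preserve more than the marginals. For $C\subseteq\R_+$ and $a\geq0$, let $C_a=\{c\in C:\,c<a\}$.

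\begin{definition}
Two embeddings are \emph{$C$-equivalent} if, for every $a\geq0$, they give the same law to $(B_0,(X_c)_{c\in C_a},X_a)$. The class of $\xi$ is denoted by $\cE(\xi,C)$, and the set of its continuous elements by $\cE^c(\xi,C)$.
\end{definition}

Equivalent embeddings have the same initial law, the same marginals and the same joint law of $(X_c)_{c\in C}$. Recall that $C$ is \emph{well-ordered} if it contains no strictly decreasing sequence. Such a set is countable.

\begin{theorem}\label{th:dense}
The set $\cT(\mu,\nu)$ is a dense $G_\delta$ subset of $\cR(\mu,\nu)$, and $\cT^c(\mu,\nu)$ is a dense $G_\delta$ subset of $\cR^c(\mu,\nu)$. More generally, let $C\subseteq\R_+$ be well-ordered and let $\xi$ be an embedding. In each of the sets $\cE(\xi,C)$ and $\cE^c(\xi,C)$, the non-randomized elements form a dense $G_\delta$ subset.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:value}]
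By Theorem~\ref{th:dense}, it is enough to show that $\xi\mapsto\xi(G)$ is lower semicontinuous on $\cR(\mu,\nu)$. As the first marginal $\W_\mu$ is fixed, $\xi\mapsto\xi(H)$ is continuous whenever $H$ is bounded, $\W_\mu$-measurable in the first variable and continuous in the second \cite[Corollary~2.9]{JM}. If $d$ is a metric for $\V$, then $G$ is the increasing limit of the functions $k\wedge\inf_{v'}\{G(\omega,v')+k\,d(v,v')\}$. These are Lipschitz in $v$ and universally measurable in $\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:pure}]
The Dambis--Dubins--Schwarz theorem \cite[Theorem~V.1.7]{RY} gives a continuous embedding with $T=\langle Y\rangle$ and $X=Y$. Let $(B^n,T^n)$ be continuous non-randomized embeddings with the same marginals that converge to it. By Skorokhod's representation we may assume a.s.\ convergence. Since $T^n$ is monotone and $T$ is continuous, $T^n\to T$ locally uniformly, and so $X^n\to Y$ locally uniformly.

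For a pure martingale, $\cF_{T_a}$ is generated up to nullsets by $T_a=\langle X\rangle_a$ and $B_{\cdot\wedge T_a}$, hence by $X_{\cdot\wedge a}$. The representation property of $B$ passes to $X$ because $\int_0^{T_a}H_t\,dB_t=\int_0^aH_{T_b}\,dX_b$.
\end{proof}

\subsection{Preliminaries}

We also use peacocks and embeddings whose dates range over $I=[\alpha,\beta]$ or $I=[\alpha,\infty)$. Then $D$ is a countable dense subset of $I$ containing the endpoints. Set
\[
\varphi(x)=\sqrt{1+x^2},\qquad \Lambda_t(\omega)=\frac12\int_0^t\varphi''(\omega_s)\,ds,\qquad L_t=1-e^{-\Lambda_t}.
\]
When the path is omitted, it is $B$. The functions $\Lambda$ and $L$ are jointly continuous and strictly increasing in $t$. Hence $(\omega,t)\mapsto(\omega,L_t(\omega))$ is a homeomorphism onto its image. By recurrence, $\Lambda_\infty=\infty$ a.s. If $\sigma$ is a finite stopping time and $B_{\cdot\wedge\sigma}$ is uniformly integrable, It\^o's formula gives
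\begin{equation}\label{eq:clock}
E[\Lambda_\sigma]=E[\varphi(B_\sigma)]-E[\varphi(B_0)].
\end{equation}
Thus $E[\Lambda_{T_a}]=m(a):=\nu_a(\varphi)-\mu(\varphi)$ for every element of $\cR(\mu,\nu)$, and
\begin{equation}\label{eq:tail}
P(T_a>t)\leq\W_\mu(\Lambda_t\leq s)+m(a)/s,\qquad s,t>0.
\end{equation}
The following compactness property is essentially that of~\cite{KTT}.

\begin{lemma}\label{le:compact}
Let $\xi^n$ be embeddings with initial law $\mu$ such that $\xi^n\circ X_a^{-1}\to\nu_a$ in $\cW_1$ for all $a\in D$. Then a subsequence converges to an element of $\cR(\mu,\nu)$. In particular, $\cR(\mu,\nu)$ is compact and its topology does not depend on $D$.
\end{lemma}

\begin{proof}
The sequence is tight on $\Omega\times\R_+^D$ by~\eqref{eq:tail}. Every embedding satisfies, for all $t,a,K\geq0$,
\begin{gather}
(B_{t+s}-B_t)_{s\geq0}\text{ has law $\W_0$ and is independent of }(B_{\cdot\wedge t},(T_b\wedge t)_{b\in D}),\label{eq:indep}\\
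E[(|B_{t\wedge T_a}|-K)^+]\leq E[(|X_a|-K)^+]<\infty.\label{eq:ui}
\end{gather}
Under a limit law we have $X_a\sim\nu_a$ for $a\in D$, and both properties persist for such $a$. By~\eqref{eq:indep}, $B$ is a Brownian motion in the usual augmentation of the filtration $\sigma(B_{\cdot\wedge t},(T_b\wedge t)_{b\in D})$, in which the $T_a$ are stopping times. By~\eqref{eq:ui}, $B_{\cdot\wedge T_a}$ is uniformly integrable, so $E[\Lambda_{T_a}]=m(a)$. As $m$ is right-continuous, $T$ is a.s.\ right-continuous on $D$. The limit is therefore carried by $\Omega\times\V$, and $X_a\sim\nu_a$ for all $a$ by right-continuity. The last claim holds because comparable compact Hausdorff topologies coincide.
\end{proof}

From now on, $D$ contains the well-ordered set $C$ under consideration. By right-continuity of $X$, it suffices to test $C$-equivalence at dates $a\in D$. Hence it is a closed relation and $\cE(\xi,C)$ is compact.

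To measure the amount of randomization, we set for a bounded random variable $Z$
\[
\dist(Z)=\inf_{H\in C_b(\Omega)}E|Z-H(B)|.
\]
The infimum is the same over bounded Borel functions $H$, and one may restrict to $|H|\leq\|Z\|_\infty$. With an enumeration $(a_k)_{k\geq1}$ of $\Q_+$, let
\[
\Phi(\xi)=\sum_{k\geq1}2^{-k}\dist(e^{-T_{a_k}}),
\]
where the distances are computed under $\xi$.

\begin{lemma}\label{le:Gdelta}
The function $\Phi$ is upper semicontinuous, and an embedding $\xi$ is non-randomized if and only if $\Phi(\xi)=0$. The non-randomized embeddings and the continuous embeddings are $G_\delta$ subsets of the set of all embeddings.
\end{lemma}

\begin{proof}
Each term of $\Phi$ is an infimum of continuous functions of $\xi$. We have $\Phi(\xi)=0$ if and only if $T$ is a.s.\ a function of $B$. In that case~\eqref{eq:indep} gives $\1_{\{T_a<t\}}=P(T_a<t\,|\,B)=P(T_a<t\,|\,B_{\cdot\wedge t})$, so $T_a$ is an $(\cF_t)$-stopping time. The converse is clear.

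Next, let $j_k(v)=1\wedge(v_0+\inf\max_i(v_{b_{i+1}}-v_{b_i}))$, with the infimum over rational partitions $(b_i)$ of $[0,k]$. This function is upper semicontinuous on $\V$, and $\xi$ is continuous if and only if $\xi(j_k)=0$ for all $k$. Finally, the zero set of a nonnegative upper semicontinuous function is a $G_\delta$.
\end{proof}

Our embeddings will be assembled from pieces that use one uniform random variable each.

\begin{definition}
A \emph{rule} on $I$ with initial law $\mu$ is a family $\theta=(\theta_a)_{a\in I}$ of Borel functions $\Omega\times(0,1)\to\R_+$ with the following property. Under $\W_\mu\otimes\lambda$, with coordinates $(B,U)$, we have $\theta_\alpha=0$ a.s., and $(B,\theta)$ is an embedding in the augmented filtration of the process $(B_t,U)_{t\geq0}$.
\end{definition}

Let $(B,T)$ be an embedding up to the date $\alpha$ with $X_\alpha\sim\mu$. Suppose that $U$ is uniform, $\cG_{T_\alpha}$-measurable and independent of $X_\alpha$. By the strong Markov property, $(S_{T_\alpha}B,U)\sim\W_\mu\otimes\lambda$, and
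\[
T_a:=T_\alpha+\theta_a(S_{T_\alpha}B,U),\qquad a\in I,
\]
extends the embedding. Indeed, $\theta_a(S_{T_\alpha}B,U)$ is a stopping time of $(\cG_{T_\alpha+t})_t$, and $S_{T_\alpha}B$ stopped there is a uniformly integrable martingale of that filtration. We say that the embedding is \emph{continued by $\theta$ using $U$}. It is important that $U$ may depend on the past path and on $T_\alpha$.

\begin{lemma}\label{le:rule}
Let $(B,T)$ be an embedding on $I$ with $T_\alpha=0$, and let $C\subseteq I$ be well-ordered. There is a rule $\theta$ such that
\begin{equation}\label{eq:samelaw}
(B,(\theta_c)_{c\in C_a},\theta_a)\sim(B,(T_c)_{c\in C_a},T_a)\quad\text{for all }a\in I.
\end{equation}
If $C=\emptyset$, then $\theta_a$ is a.s.\ the $U$-quantile of the conditional law of $T_a$ given $B$. If $T$ is continuous, so is $\theta$.
\end{lemma}

\begin{proof}
The level sets of $a\mapsto C_a$ are intervals, which we call blocks. The block of $a$ contains $\min(C\setminus C_a)$ unless $C_a=C$, so there are countably many blocks. Split $U$ into independent uniform variables, one for each block, and write $U_a$ for that of the block of $a$. If $C=\emptyset$, take $U_a=U$. Let $Z_a=(T_c)_{c\in C_a}$, and choose for each block a regular conditional law $K_a(B,Z_a;\cdot)$ of $T$ given $(B,Z_a)$. Define $\theta_a$ as the $U_a$-quantile of the marginal at date $a$ of $K_a(B,Z'_a;\cdot)$, where $Z'_a=(\theta_c)_{c\in C_a}$. This is done by transfinite recursion for $a\in C$, and then for all other $a$.

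We check by the same induction that~\eqref{eq:samelaw} holds and that $\theta_a$ is a stopping time. The hypothesis for all $c\in C_a$ gives $(B,Z_a')\sim(B,Z_a)$, as finite-dimensional laws suffice. Since $U_a$ is independent of $(B,Z'_a)$, we get~\eqref{eq:samelaw}. The event $\{T_a<t\}$ is contained in $\{\sup Z_a<t\}$. The latter is determined by $Z_a\wedge t$, and on it $Z_a=Z_a\wedge t$. Together with~\eqref{eq:indep} this yields
\[
P(T_a<t\,|\,B,Z_a)=P(T_a<t\,|\,B,Z_a\wedge t)=F(B_{\cdot\wedge t},Z_a\wedge t)
\]
for a Borel function $F$. Hence $\{\theta_a<t\}=\{U_a<F(B_{\cdot\wedge t},Z'_a\wedge t)\}$ a.s., and $\theta_a$ is a stopping time. Uniform integrability follows from~\eqref{eq:samelaw}.

Within a block, $\theta$ is nondecreasing. If $a<b$ lie in different blocks, then $c=\min(C\setminus C_a)$ lies in the block of $a$ and in $C_b$, so $\theta_a\leq\theta_c\leq\theta_b$ a.s.\ by~\eqref{eq:samelaw}. As $\theta_a\sim T_a$ for all $a$, right limits along $D$ define a nondecreasing right-continuous modification of $\theta$.

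Suppose that $T$ is continuous. By Lemma~\ref{le:quantile}, applied to the conditional laws, $\theta$ is a.s.\ continuous in the interior of each block. It has no jump at any fixed date, because it is monotone and has the same marginals as $T$. This covers the countably many endpoints of the blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dense}}

The main tool is the following rule, whose construction is deferred to Section~\ref{se:monotone}. We write $r_a=\int|x|\,\nu_a(dx)$.

\begin{proposition}\label{pr:monotone}
Let $(\nu_a)_{a\in[\alpha,\beta]}$ be a peacock. There is a rule $\theta$ on $[\alpha,\beta]$ with initial law $\nu_\alpha$ and marginals $\nu_a$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $\omega$, the function $(t,u)\mapsto t+\theta_\beta(S_t\omega,u)$ is nondecreasing in each variable.
\item[(ii)] Under $\W_0\otimes\lambda$, we have $E[L_{h+\theta_\beta(S_hB,U)}-L_{\theta_\beta(B,U)}]\leq\sqrt h$ for all $h>0$.
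\item[(iii)] If $r_\alpha<r_\beta$, then under $\W_{\nu_\alpha}\otimes\lambda$,
\[
\|\Law(B_0,B_{\theta_\beta})-\nu_\alpha\otimes\nu_\beta\|\leq\frac{4r_\alpha}{r_\beta-r_\alpha}.
\]
\item[(iv)] If the $\nu_a$ are the marginals of a continuous martingale, then $\theta$ is continuous.
\end{enumerate}
\end{proposition}

The point of (ii) is that the bound does not depend on $\alpha$.

\begin{remark}\label{rk:existence}
Set $\nu_a=\mu$ for $-1\leq a<0$. Continuing successively by the rules for the intervals $[k,k+1]$, $k\geq-1$, with independent uniform variables, we obtain an element of $\cR(\mu,\nu)$.
\end{remark}

To read random numbers from the path, we need an embedding that rarely stays at time zero.

\begin{lemma}\label{le:leave}
Let $(B,T)$ be an embedding on $[0,\gamma]$ with $B_0=0$ and $\nu_\gamma\neq\delta_0$. There are embeddings with the same initial law and marginals for which $P(T_\gamma=0)$ is arbitrarily small. They are continuous if $(B,T)$ is.
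\end{lemma}

\begin{proof}
The event $\{T_\gamma>0\}\in\cG_0$ has probability $p>0$. Conditioning on it gives an embedding $\zeta$ whose marginals $\nu'_a$ satisfy $\nu_a=p\nu'_a+(1-p)\delta_0$. We work under $\zeta$. Fix an integer $k\geq1/p$ and $s>0$. Let $\rho_0=0$, let $\rho_i=\inf\{t\geq\rho_{i-1}+s:\,B_t=0\}$ for $0<i<k$, and let $\rho_k=\infty$. The pairs
\[
B^i=S_{\rho_{i-1}}B,\qquad T^i_a=(T_a\wedge\rho_i-\rho_{i-1})^+,\qquad 1\leq i\leq k,
\]
are embeddings starting at $0$, and they are continuous if $T$ is. The variable $B^i_{T^i_a}$ equals $X_a$ for the one index with $\rho_{i-1}\leq T_a<\rho_i$, and it vanishes for the others. So the average $\zeta'$ of their laws has marginals $\frac1k\nu'_a+(1-\frac1k)\delta_0$. Since $1/k\leq p\leq1$, a convex combination of $\zeta$ and $\zeta'$ has marginals $\nu_a$. It gives $\{T_\gamma=0\}$ a probability of at most $\zeta(T_\gamma\leq\rho_{k-1})$. By scaling, this tends to $0$ as $s\to0$.
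\end{proof}

We now consider the case where the constraints accumulate at the start:
\begin{equation}\label{eq:normal}
\mu=\nu_0=\delta_0\qquad\text{and}\qquad\nu_a\neq\delta_0\quad\text{for all }a>0.
\end{equation}
Then $m(a)\to0$ and $r_a\to0$ as $a\to0$. By~\eqref{eq:tail}, $T_a\to0$ in probability, uniformly over $\cR(\delta_0,\nu)$.

\begin{proposition}\label{pr:forget}
Assume~\eqref{eq:normal}. Let $\eps>0$ and let $\vartheta$ be a rule on $[\eps,\infty)$ with initial law $\nu_\eps$ and marginals $\nu_a$. There are embeddings $(B,T^n)$ in $\cR(\delta_0,\nu)$, each of them the continuation by $\vartheta$ of an embedding on $[0,\eps]$, such that
\[
\dist(e^{-T^n_a})\to0\quad\text{for all }a\geq\eps.
\]
They can be chosen continuous if $\vartheta$ is continuous and $\cR^c(\delta_0,\nu)\neq\emptyset$.
\end{proposition}

\begin{proof}
Fix $n$, which we suppress in the notation until Step~3, and let $h=n^{-4}$. Choose $\delta\in(0,\eps)$ such that $P(T_\delta>h)\leq1/n$ for all elements of $\cR(\delta_0,\nu)$. Then choose $\gamma\in(0,\delta)$ with $r_\gamma<r_\delta$ and $4r_\gamma/(r_\delta-r_\gamma)\leq1/n$.

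\emph{Step 1: Construction.} By Lemma~\ref{le:leave} there are an embedding of $(\nu_a)_{a\leq\gamma}$ and a time $s>0$ with $P(T_\gamma<s)\leq1/n$. Let $\hat J=(\hat J_1,\hat J_2)$ be a function of $B_s$ whose law is the uniform distribution $\upsilon$ on $\{0,\dots,n-1\}^2$. The variable $J^0=\hat J\1_{\{T_\gamma\geq s\}}$ is $\cG_{T_\gamma}$-measurable. Enlarge $\cG_0$ by uniform variables $V_0,\dots,V_3$, independent of each other and of everything so far.

Continue the embedding to $[\gamma,\delta]$ by the rule of Proposition~\ref{pr:monotone}, using $V_0$. Then $J^0$ and $X_\delta$ are conditionally independent given $X_\gamma$. By (iii) of that proposition,
\[
\|\Law(J^0,X_\delta)-\Law(J^0)\otimes\nu_\delta\|\leq\|\Law(X_\gamma,X_\delta)-\nu_\gamma\otimes\nu_\delta\|\leq1/n.
\]
Hence $\|\Law(J^0,X_\delta)-\upsilon\otimes\nu_\delta\|\leq2/n$. A maximal coupling, performed conditionally on $X_\delta$, gives a function $J=(J_1,J_2)$ of $(J^0,X_\delta,V_3)$ with
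\[
(J,X_\delta)\sim\upsilon\otimes\nu_\delta,\qquad P(J\neq J^0)\leq2/n.
\]
In particular, $P(J\neq\hat J)\leq3/n$. Set $U_i=(J_i+V_i)/n$ for $i=1,2$. These variables are $\cG_{T_\delta}$-measurable, and
\begin{equation}\label{eq:product}
(S_{T_\delta}B,U_1,U_2)\sim\W_{\nu_\delta}\otimes\lambda\otimes\lambda.
\end{equation}
Let $\theta$ be the rule of Proposition~\ref{pr:monotone} on $[\delta,\eps]$, and continue by $\theta$ using $U_1$. By~\eqref{eq:product}, $U_2$ is independent of $X_\eps$, so we can finally continue by $\vartheta$ using $U_2$. The result lies in $\cR(\delta_0,\nu)$. Under the additional hypotheses, all four pieces can be taken continuous.

\emph{Step 2: The estimate at date $\eps$.} Let
\[
Q(t,u)=L_{t+\theta_\eps(S_tB,u)},\qquad \bar Q(t,j)=n\int_{j/n}^{(j+1)/n}Q(t,u)\,du.
\]
Then $L_{T_\eps}=Q(T_\delta,U_1)$, and $Q$ is nondecreasing in both variables. By additivity of $\Lambda$, we have $Q(T_\delta,u)=1-e^{-\Lambda_{T_\delta}}R(u)$, where $R$ is a monotone function with values in $[0,1]$ that depends only on $S_{T_\delta}B$. The oscillations of $R$ on the intervals $(j/n,(j+1)/n)$ sum to at most $1$. By~\eqref{eq:product}, $J_1$ is uniform and independent of $R$. Therefore
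\[
E|Q(T_\delta,U_1)-\bar Q(T_\delta,J_1)|\leq1/n.
\]
Monotonicity in $t$ gives
\[
0\leq\bar Q(T_\delta,J_1)-\bar Q(0,J_1)\leq\1_{\{T_\delta>h\}}+n\int_0^1\big(Q(h,u)-Q(0,u)\big)\,du.
\]
By Proposition~\ref{pr:monotone}(ii), the right-hand side has expectation at most $1/n+n\sqrt h=2/n$. Replacing $J_1$ by $\hat J_1$ costs at most $3/n$, and $\bar Q(0,\hat J_1)$ is a function of $B$. Comparing also $U_2$ with $\hat J_2/n$, we obtain
\begin{equation}\label{eq:close}
\dist(L_{T_\eps})\leq6/n,\qquad\dist(U_2)\leq4/n.
\end{equation}

\emph{Step 3: Later dates.} The variables $Z^n=(B,T^n_\eps,U^n_2)$ are tight in the space $\Omega\times\R_+\times(0,1)$. Let $\mathcal A$ be the set of bounded continuous functions $f$ on that space with $\dist(f(Z^n))\to0$. It is an algebra containing the constants, and it is stable under truncation. It contains $C_b(\Omega)$ and, by~\eqref{eq:close}, the functions $L_t(\omega)$ and $u$. Thus it separates points. By the Stone--Weierstrass theorem, any bounded continuous $f$ is approximated uniformly on any compact set by elements of $\mathcal A$ bounded by $\|f\|_\infty$. Tightness then shows that $f\in\mathcal A$.

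In particular, $\dist(e^{-T^n_\eps})\to0$, and $\dist(g(S_{T^n_\eps}B,U^n_2))\to0$ for all bounded continuous $g$. The law $\W_{\nu_\eps}\otimes\lambda$ of $(S_{T^n_\eps}B,U^n_2)$ does not depend on $n$. Approximation in $L^1$ of this law extends the last convergence to all bounded Borel~$g$. Take $g=e^{-\vartheta_a}$ and multiply by $e^{-T^n_\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
The $G_\delta$ properties are in Lemma~\ref{le:Gdelta}. All density assertions follow from this statement:
\begin{enumerate}
\item[$(*)$] Every embedding $\xi$ is a limit of non-randomized elements of $\cE(\xi,C)$, which can be chosen continuous if $\xi$ is continuous.
\end{enumerate}
We prove $(*)$ for $\mu=\delta_0$. Appendix~\ref{se:initial} deduces the general case.

\emph{Step 1: Reduction to~\eqref{eq:normal}.} If $m\equiv0$, then $T\equiv0$ and there is nothing to prove. Otherwise let $a_*=\inf\{a:\,m(a)>0\}$, so that $T_a=0$ for $a<a_*$. Put $e=0$ if $m(a_*)=0$ and $e=1$ if $m(a_*)>0$. Define
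\[
\tilde T_b=T_{a_*}\wedge b\quad\text{for }0\leq b<e,\qquad\tilde T_b=T_{a_*+b-e}\quad\text{for }b\geq e.
\]
Then $(B,\tilde T)$ is an embedding, and its marginals satisfy~\eqref{eq:normal} by~\eqref{eq:clock}. If $T$ is continuous, then $m$ is continuous with $m(0)=0$, so $e=0$ and $\tilde T$ is continuous. Suppose that $(*)$ holds for $(B,\tilde T)$ and the well-ordered set $\{c-a_*+e:\,c\in C,\ c\geq a_*\}$, with approximations $\tilde T^n$. Set $T^n_a=0$ for $a<a_*$ and $T^n_a=\tilde T^n_{a-a_*+e}$ for $a\geq a_*$. These embeddings prove $(*)$ for $\xi$.

\emph{Step 2: Baire's theorem.} Assume~\eqref{eq:normal}. Let $\cE=\cE^c(\xi,C)$ if $\xi$ is continuous, and $\cE=\cE(\xi,C)$ otherwise. By Lemmas~\ref{le:compact} and~\ref{le:Gdelta}, $\cE$ is Polish and $\{\Phi<\eta\}$ is open in $\cE$. It suffices to show that this set is dense for every $\eta>0$.

Let $\zeta\in\cE$ be represented by $(B,T)$, and let $F\subseteq D\setminus\{0\}$ be finite and nonempty. The set $C'=(C\cup F)\setminus\{0\}$ is well-ordered. Take $0<\eps<\min C'$. Apply Lemma~\ref{le:rule} to $C'$ and the embedding $(S_{T_\eps}B,(T_a-T_\eps)_{a\geq\eps})$ to get a rule~$\vartheta$. Let $\zeta^{\eps,n}$ be the embeddings given by Proposition~\ref{pr:forget}.

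They belong to $\cE$. Indeed, for $a\geq\eps$ the condition for $C$-equivalence follows from~\eqref{eq:samelaw} and $B_0=X_0=0$. For $a<\eps$ it only says that $X_a\sim\nu_a$. Moreover, $\dist(e^{-T_a})\leq E[T_\eps\wedge1]$ for $a<\eps$, so
\[
\limsup_{n\to\infty}\Phi(\zeta^{\eps,n})\leq\sup_{\zeta'\in\cR(\delta_0,\nu)}\zeta'(T_\eps\wedge1).
\]
This is less than $\eta$ for small $\eps$.

By~\eqref{eq:samelaw}, the law of $(S_{T_\eps}B,(T_a-T_\eps)_{a\in F})$ is the same under $\zeta^{\eps,n}$ and $\zeta$. As $\eps\to0$, the distance of this vector from $(B,(T_a)_{a\in F})$ tends to zero in probability, uniformly over $\cR(\delta_0,\nu)$. So the laws of $(B,(T_a)_{a\in F})$ under $\zeta^{\eps,n}$ and $\zeta$ become close, uniformly in $n$. Since $F$ was arbitrary and $T_0=0$, every neighborhood of $\zeta$ meets $\{\Phi<\eta\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:monotone}}\label{se:monotone}

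Given bounded open intervals $O_1,\dots,O_k$, let $\sigma_0=0$ and $\sigma_i(\omega)=\inf\{t\geq\sigma_{i-1}(\omega):\,\omega_t\notin O_i\}$. We call $\sigma=\sigma_k$ an \emph{elementary time}. Its \emph{kernel} $\kappa(x,\cdot)$ is the law of $B_\sigma$ under $\W_{\delta_x}$. This law has finite support and mean $x$, and we write $\kappa(x,y)$ for its mass at $y$. As an operator on functions, $\kappa=\kappa_1\cdots\kappa_k$, where $\kappa_if$ equals $f$ outside $O_i$ and is the affine interpolation of $f$ on $O_i$.

\begin{lemma}\label{le:elementary}
Let $\sigma$ be an elementary time with kernel $\kappa$, and let $\mu$ have a finite first moment.
\begin{enumerate}
\item[(a)] The operator $\kappa$ preserves the class of $1$-Lipschitz functions. The function $t\mapsto t+\sigma(S_t\omega)$ is nondecreasing, and $E|L_{t+\sigma\circ S_t}-L_\sigma|\leq\sqrt t$ under $\W_\mu$.
\item[(b)] $\kappa(x,z)\kappa(x',y)\leq\kappa(x,y)\kappa(x',z)$ whenever $x<x'$ and $y<z$.
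\item[(c)] $\|\kappa(x,\cdot)-\kappa(0,\cdot)\|\int|y|\,\kappa(0,dy)\leq2|x|$ for all $x$.
\end{enumerate}
Moreover, if $\mu\leq_c\mu'$, there are elementary times for which $\cW_1(\mu\kappa,\mu')$ is arbitrarily small.
\end{lemma}

\begin{proof}
(a) Interpolation preserves the Lipschitz bound. The function $t+\sigma(S_t\omega)$ is the composition of the nondecreasing maps $t\mapsto\inf\{s\geq t:\,\omega_s\notin O_i\}$. By~\eqref{eq:clock} and the Markov property,
\[
E|L_{t+\sigma\circ S_t}-L_\sigma|\leq E[\Lambda_{t+\sigma\circ S_t}-\Lambda_\sigma]=E[\kappa\varphi(B_t)-\kappa\varphi(B_0)]\leq\sqrt t.
\]

(b) Say that $f$ has a \emph{descent} if $f(x)>0>f(x')$ for some $x<x'$. We claim that if $\kappa_if$ has a descent at $x<x'$, then $f$ has one. If $x$ and $x'$ both lie in the closure of $O_i$, then $f$ has a descent at the endpoints of $O_i$. Otherwise, the support of $\kappa_i(x,\cdot)$ lies to the left of that of $\kappa_i(x',\cdot)$, and $f$ is positive somewhere on the former and negative somewhere on the latter. This proves the claim. It follows that $\kappa(\cdot,z)-s\kappa(\cdot,y)$ has no descent for any $s>0$. If (b) failed, any $s$ strictly between $\kappa(x',z)/\kappa(x',y)$ and $\kappa(x,z)/\kappa(x,y)\in(0,\infty]$ would produce one.

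(c) Let $x<x'$, $p=\kappa(x,\cdot)$, $p'=\kappa(x',\cdot)$, $d=p'-p$ and $\Delta=\|p-p'\|$. Let $\bar p$ be either $p$ or $p'$. By (b), for $y<z$,
\[
w(y,z):=p(y)p'(z)-p(z)p'(y)=\bar p(y)d(z)-\bar p(z)d(y)\geq0.
\]
Also, $p'/p$ is nondecreasing on the union of the two supports. So there is a point $c$ outside this union such that, on the union, $d<0$ to the left of $c$ and $d\geq0$ to the right. The sum of $|d|$ over either side is $\Delta$. Hence
\begin{align*}
x'-x=\sum_{y<z}(z-y)w(y,z)&\geq\sum_{y<c<z}\big[(c-y)\bar p(y)d(z)+(z-c)\bar p(z)|d(y)|\big]\\
&=\Delta\int|y-c|\,\bar p(dy).
\end{align*}
If one of $x,x'$ is $0$, take $\bar p=\kappa(0,\cdot)$. This law is centered, so $|c|\leq\int|y-c|\,d\bar p$ and therefore $\int|y|\,d\bar p\leq2\int|y-c|\,d\bar p$.

The last assertion is the construction of~\cite{CW}, which we recall. Let $u_\mu(x)=\int|x-y|\,\mu(dy)$. If $\ell$ is affine with slope in $(-1,1)$, then $\{u_\mu<\ell\}$ is a bounded open interval, and exiting it turns the potential $u_\mu$ into $u_\mu\vee\ell$. The function $u_{\mu'}\geq u_\mu$ is the supremum of a sequence of such $\ell$. Using them in turn gives potentials that increase to $u_{\mu'}$, which implies convergence of the laws in $\cW_1$.
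\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:monotone}]
\emph{Step 1: The rule.} Let $D_n$ be finite sets that contain $\alpha,\beta$ and increase to $D$. By Lemma~\ref{le:elementary}, there are elementary times $\sigma^n_a$, $a\in D_n$, such that $\sigma^n_\alpha=0$, each arises from the previous one by appending intervals, and
\[
\cW_1(\Law(B_{\sigma^n_a}),\nu_a)\leq1/n\quad\text{under }\W_{\nu_\alpha}.
\]
Here we use that the kernels are contractions for $\cW_1$, so that the errors of the successive steps at most add up. Extend $a\mapsto\sigma^n_a$ to a right-continuous step function. By Lemma~\ref{le:compact}, along a subsequence these embeddings converge to an embedding $(B,T)$ of $(\nu_a)$ with $T_\alpha=0$. Let $\theta$ be the rule associated with it by Lemma~\ref{le:rule} for $C=\emptyset$. Under the hypothesis of (iv), $T$ is continuous by Lemma~\ref{le:nojumps}, and hence so is $\theta$.

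Write $\sigma^n=\sigma^n_\beta$ and let $\kappa^n$ be its kernel. By Lemma~\ref{le:elementary}(a), we have $\liminf_n\int|y|\,\kappa^n(0,dy)\geq r_\beta-r_\alpha$. If this is positive, Lemma~\ref{le:elementary}(c) gives for large $n$
\begin{align*}
\|\Law(B_0,B_{\sigma^n})-\nu_\alpha\otimes(\nu_\alpha\kappa^n)\|&\leq2\int\|\kappa^n(x,\cdot)-\kappa^n(0,\cdot)\|\,\nu_\alpha(dx)\\
&\leq\frac{4r_\alpha}{\int|y|\,\kappa^n(0,dy)}.
\end{align*}
Total variation is weakly lower semicontinuous, so (iii) follows.

So far $\theta_\beta$ matters only up to $\W_{\nu_\alpha}\otimes\lambda$-nullsets. It remains to find a version which satisfies (i) and (ii).

\emph{Step 2: Positive starting times.} Let $\cN$ be the standard normal law. Under $\W_\cN$ we have $E[\Lambda_{\sigma^n}]\leq\nu_\alpha(\kappa^n\varphi)+\cW_1(\cN,\nu_\alpha)$, which is bounded in $n$. Along a further subsequence, $(B,\sigma^n)$ thus converges in law under $\W_\cN$. Write the limit as the law of $(B,q(B,U))$, where $q$ is Borel and $q(\omega,\cdot)$ is the left-continuous quantile function of the conditional law given $\omega$. Set
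\[
q_t(\omega,u)=t+q(S_t\omega,u).
\]
The law of $B$ is fixed, so $E[Hf(\sigma^n)]\to E[Hf(q(B,U))]$ for all $f\in C_b(\R_+)$ and $H\in L^1(\W_\cN)$.

Now let $\mu$ be any law with a finite first moment, and let $t>0$. Under $\W_\mu$, the law of $S_tB$ is absolutely continuous with respect to $\W_\cN$. Conditioning on $S_tB$, we deduce that under $\W_\mu\otimes\lambda$,
\begin{equation}\label{eq:stable}
E[H(B)f(t+\sigma^n\circ S_t)]\to E[H(B)f(q_t(B,U))]
\end{equation}
for all bounded Borel $H$ and $f\in C_b(\R_+)$. Let $0<t<t'$, and take $H\geq0$ and $f$ nondecreasing. Then Lemma~\ref{le:elementary}(a) shows that the conditional laws of $q_t$ and $q_{t'}$ given $B$ are stochastically ordered. Their quantile functions are therefore ordered:
\begin{equation}\label{eq:order}
q_t(B,\cdot)\leq q_{t'}(B,\cdot)\quad\W_\mu\text{-a.s.}
\end{equation}

\emph{Step 3: All starting times.} Define
\[
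\tau(\omega,u)=\essinf_{t>0}q_t(\omega,u),
\]
where the essential infimum refers to the Lebesgue measure in $t$. This function is finite, Borel by Fubini's theorem, and nondecreasing in $u$. For every $s\geq0$,
\[
s+\tau(S_s\omega,u)=\essinf_{t>s}q_t(\omega,u),
\]
so $\tau$ has property (i). By~\eqref{eq:order} and Fubini's theorem, $q_{1/k}\downarrow\tau$ a.s.\ under $\W_\mu\otimes\lambda$.

For fixed $t=1/k$, \eqref{eq:stable} shows that $(B,L_{t+\sigma^n\circ S_t})$ converges in law to $(B,L_{q_t})$. By Lemma~\ref{le:elementary}(a), $L_{t+\sigma^n\circ S_t}$ is within $\sqrt t$ of $L_{\sigma^n}$ in $L^1$, uniformly in $n$. Letting $k\to\infty$, we get $(B,L_{\sigma^n})\to(B,L_\tau)$ in law. Hence
\begin{equation}\label{eq:allmu}
(B,\sigma^n)\to(B,\tau(B,U))\quad\text{in law under }\W_\mu\otimes\lambda
\end{equation}
for every $\mu$ with a finite first moment.

Two nondecreasing functions on $(0,1)$ with the same law agree a.e. Thus~\eqref{eq:allmu} with $\mu=\nu_\alpha$ shows that $\tau$ is a version of $\theta_\beta$, and we replace $\theta_\beta$ by $\tau$. With $\mu=\cN$ it shows that $\tau=q$ a.e.\ for $\W_\cN\otimes\lambda$. Consequently, $h+\tau(S_hB,U)=q_h(B,U)$ a.s.\ under $\W_0\otimes\lambda$. Finally, \eqref{eq:stable} and~\eqref{eq:allmu} with $\mu=\delta_0$ give
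\[
E[L_{q_h}]-E[L_\tau]=\lim_{n\to\infty}E[L_{h+\sigma^n\circ S_h}-L_{\sigma^n}]\leq\sqrt h,
\]
which is (ii).
\end{proof}

\section{Continuity of Paths}\label{se:cont}

Two facts about continuity were used above. The first concerns quantiles.

\begin{lemma}\label{le:quantile}
Let $(T_a)_{a\in O}$ be a continuous nondecreasing process on an open interval $O$, and let $q_a(u)=\inf\{s:\,P(T_a\leq s)\geq u\}$. Then $a\mapsto q_a(u)$ is continuous for $\lambda$-a.e.\ $u$.
\end{lemma}

\begin{proof}
Suppose that $q_\cdot(u)$ jumps at $a$. There are rationals $s<t$ such that $P(T_b\leq s)\geq u$ for $b<a$ and $P(T_b\leq t)<u$ for $b>a$. By continuity, $P(T_a<t)\leq u\leq P(T_a\leq s)$. With $r=(s+t)/2$, this means that
\[
a\in N:=\{b\in O:\,P(s<T_b<t)=0\}\qquad\text{and}\qquad u=P(T_a<r).
\]
Let $A=\inf\{b\in O:\,T_b\geq r\}$, so that $u=P(A>a)$. Using a countable dense subset of $N$, we see that a.s.\ $T_b\notin(s,t)$ for all $b\in N$. Since $T_A=r$ on $\{A\in O\}$, it follows that $P(A\in N)=0$.

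The map $b\mapsto P(A>b)$ sends any interval $O'$ to a set of diameter at most $P(A\in O')$. It therefore sends $N$ to a Lebesgue nullset. The union of these nullsets over all rational $s<t$ contains every exceptional $u$.
\end{proof}

\begin{lemma}\label{le:nojumps}
Suppose that $(\nu_a)_{a\in[\alpha,\beta]}$ are the marginals of a continuous martingale~$Y$. Then the limit embedding $(B,T)$ in Step~1 of the proof of Proposition~\ref{pr:monotone} is continuous.
\end{lemma}

\begin{proof}
\emph{Step 1: $X$ is continuous.} The function $m$ is continuous, so $T$ and $X$ have no jumps at fixed dates. Fix $x_-<x_+$. Choose continuous functions $f_1,f_2,f_3:\R\to[0,1]$ whose supports are disjoint closed intervals in increasing order, with $f_1=1$ on $(-\infty,x_-]$, $f_2\not\equiv0$, and $f_3=1$ on $[x_+,\infty)$. For $a<b$ in $D$, let
\[
p_{ij}(a,b)=E[f_i(X_a)f_j(X_b)].
\]
In the approximating embeddings, the transition from $a$ to $b$ is given by the kernel of an elementary time. Multiply Lemma~\ref{le:elementary}(b) by $f_1(x)f_2(x')f_2(y)f_3(z)$, sum over $y,z$, and integrate $x,x'$ against the marginal at $a$. In the limit we get
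\begin{equation}\label{eq:tp}
p_{13}\,p_{22}\leq p_{12}\,p_{23}.
\end{equation}

If $\psi\in C^2$ is convex and Lipschitz, the martingale property gives
\[
\nu_b(\psi)-\nu_a(\psi)=E\int_{X_a}^{X_b}(X_b-z)\psi''(z)\,dz,
\]
and the inner integral is nonnegative. We use this with $\psi=\varphi$, and with a function $\psi$ such that $\psi''=f_2$. Because of the gaps between the supports, there is a constant $K$, independent of $a$ and $b$, with
\begin{equation}\label{eq:flux}
p_{12}+p_{23}\leq K\,(m(b)-m(a)),\qquad p_{13}\leq K\,\pi((a,b]).
\end{equation}
Here $\pi$ is the Stieltjes measure of $a\mapsto\nu_a(\psi)$ for $\psi''=f_2$. By It\^o's formula,
\[
\pi(A)=\frac12E\int_Af_2(Y_a)\,d\langle Y\rangle_a.
\]
Let $N_\eta=\{a:\,\nu_a(f_2^2)\leq\eta\}$. By continuity of $Y$, a.s.\ $f_2(Y_a)=0$ for all $a\in N_0$. Hence $\pi(N_0)=0$.

Fix $\eta>0$ and consider a partition $(a_i)$ of $[\alpha,\beta]$ by points of $D$. The map $a\mapsto f_2(X_a)$ is uniformly continuous in $L^2$. So if the mesh is small, each interval of the partition is contained in $N_{2\eta}$ or satisfies $p_{22}(a_i,a_{i+1})\geq\eta$. By~\eqref{eq:tp} and~\eqref{eq:flux},
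\[
\sum_ip_{13}(a_i,a_{i+1})\leq K\pi(N_{2\eta})+\frac{K^2}{\eta}\sum_i\big(m(a_{i+1})-m(a_i)\big)^2.
\]
The right-hand side tends to $0$ if we let first the mesh and then $\eta$ tend to~$0$. By Fatou's lemma, there is a.s.\ no date with $X_{a-}<x_-$ and $X_a>x_+$. Taking rational $x_\pm$ excludes upward jumps. Downward jumps are excluded by symmetry.

\emph{Step 2: $T$ is continuous.} For rational $t>0$, let
\[
\rho^-=\sup\{T_a:\,a\in D,\ T_a\leq t\},\qquad\rho^+=T_\beta\wedge\inf\{T_a:\,a\in D,\ T_a>t\}.
\]
Then $\rho^+$ is a stopping time and $B_{\rho^-}$ is $\cG_t$-measurable. On $\{T_\beta>t\}$ we have $\rho^+\geq t$, and $B_{\rho^+}=B_{\rho^-}$ by Step~1. Optional sampling gives $B_t=E[B_{\rho^+}|\cG_t]=B_{\rho^+}$ on that event. Thus a.s.\ $B$ is constant on every interval $(T_{a-},T_a)$, and so these intervals are empty.
\end{proof}

\section{Counterexamples}\label{se:counter}

The hypothesis on $C$ in Theorem~\ref{th:dense} cannot be weakened. Without it, even existence can fail, and the two-dimensional marginals are enough to cause this.

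\begin{proposition}\label{pr:sharp}
Suppose that $C\subseteq\R_+$ is not well-ordered. There is a continuous embedding $\xi$ with $B_0=0$ such that no non-randomized embedding with $B_0=0$ has the same laws of $(X_c,X_{c'})$ for all $c,c'\in C$. In particular, $\cE(\xi,C)$ has no non-randomized element.
\end{proposition}

\begin{proof}
Let $c_1>c_2>\cdots$ be a sequence in $C$ with limit $c_\infty$. Let $A\in\cG_0$ have probability $1/2$, and let $\xi$ be given by $T_a=\1_A(a-c_\infty)^+$. Consider any embedding with $B_0=0$ and the same two-dimensional laws on $C$. For it, the events $\{X_{c_n}=0\}$ all agree up to nullsets and have probability $1/2$. Moreover, $T_{c_n}\downarrow0$ a.s.\ by~\eqref{eq:clock}. If the embedding were non-randomized, this common event would belong to $\bigcap_n\cF_{T_{c_n}}=\cF_0$. That $\sigma$-field is trivial by Blumenthal's law.
\end{proof}

\begin{remark}
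There is a second obstruction to keeping the whole law of $X$, which persists when a uniform variable is available at time zero. Some continuous martingales starting at $0$ have a law that is extremal among martingale laws but is not pure \cite{DS,Yor}. Such a law cannot come from a continuous rule. Otherwise, conditioning on $U$ would write it as a mixture of pure laws, and by extremality it would be one of them. So Lemma~\ref{le:rule} does not extend to the set of all dates.
\end{remark}

\appendix

\section{Appendix: Extension to General Initial Laws}\label{se:initial}

We deduce statement $(*)$ in the proof of Theorem~\ref{th:dense} for a general $\mu$. By translation, it is already known for every deterministic starting point.

As in the proof of Lemma~\ref{le:compact}, a law on $\Omega\times\V$ is an embedding if and only if it satisfies~\eqref{eq:indep} and~\eqref{eq:ui} for all rational $t,a,K\geq0$. The embeddings therefore form a Borel set. For an embedding $\xi$, these conditions also hold conditionally on $B_0$. So in the disintegration $\xi=\int\xi_x\,\mu(dx)$ with respect to $B_0$, $\mu$-a.e.\ $\xi_x$ is an embedding starting at $x$, and it is continuous if $\xi$ is.

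Let $d$ be a metric for weak convergence and fix $n$. Consider the pairs $(\zeta,\zeta')$ of $C$-equivalent embeddings such that $d(\zeta,\zeta')<1/n$, $\zeta'$ is non-randomized, and $\zeta'$ is continuous if $\zeta$ is. They form a Borel set by Lemma~\ref{le:Gdelta}. Its section at $\xi_x$ is nonempty for $\mu$-a.e.\ $x$. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kechris}, we can select $\xi^n_x$ from this section in a $\mu$-measurable way. Let
\[
\xi^n=\int\xi^n_x\,\mu(dx).
\]
Each family $(B_0,(X_c)_{c\in C_a},X_a)$ has the same law under $\xi^n$ as under $\xi$. In particular $X_a$ is integrable, and~\eqref{eq:indep} and~\eqref{eq:ui} pass to the mixture. Thus $\xi^n\in\cE(\xi,C)$, and $\xi^n$ is continuous if $\xi$ is.

Since $x=B_0$ is a function of $B$, the conditional law of $T$ given $B$ under $\xi^n$ is also its conditional law under $\xi^n_x$, for $\mu$-a.e.\ $x$. It is thus a.s.\ a Dirac mass, and $\xi^n$ is non-randomized by Lemma~\ref{le:Gdelta}. Finally, $\xi^n\to\xi$ by dominated convergence.\qed

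\end{document}
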